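# WEIGHTED $k$-CARDINALITY TREES: APPROXIMATION WITHIN 4/3

Claude

*Autonomous unpublished manuscript*

#### Abstract

The problem $k$-CARD TREE, also known as $k$-MST, asks for a lightest subtree with $k$ edges in an undirected graph. It is strongly NP-hard. For nonnegative edge weights we give a randomized polynomial-time algorithm which, with high probability, returns a tree of at most $4/3$ times the optimum weight. The algorithm treats the Lagrangian relaxation one scale at a time, rounding a fractional packing of small trees at each scale. The cardinality constraint is then restored at negligible cost, by passing from one solution to another edge by edge.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and rational edge weights $w(e)\ge 0$. For a subgraph $X$ we write $w(X)$ for its total edge weight. A $k$-cardinality tree is a subtree of $G$ with $k$ edges, and $k$-CARD TREE is the problem

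$$\text{minimize }\{w(T): T\text{ is a }k\text{-cardinality tree}\}.$$

Fischetti, Hamacher, Jörnsten and Maffioli [1992] came to this problem from oil-field leasing and facility layout. They proved it strongly NP-hard by a reduction from the Steiner tree problem. Their theorem holds for nonnegative weights, since a constant may be added to all weights. It leaves open how close to the optimum one can come in polynomial time.

A ratio below $96/95$ is NP-hard already for Steiner trees (Chlebík and Chlebíková [2008]). The first approximation algorithm is due to Ravi et al. [1996] and the first constant ratio to Blum, Ravi and Vempala [1999]. Arora and Karakostas [2006] reached $2+\varepsilon$, and Garg [2005] reached $2$. Recently Gholami et al. [2026] proved the ratio $1.94281$ and sketched $1.93135$, both for deterministic algorithms.

We obtain the ratio $4/3$ with a randomized algorithm (Theorem 5.2). This narrows the gap from the algorithmic side; the lower bound is unchanged. For the special case of Steiner trees the ratio $1.288$ is known (Li, Zeng, Zhang and Zhang [2026]). Our running time is a polynomial of very large degree.

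Several ideas come from earlier work.

- Replacing the cardinality constraint by a prize on each node is the Lagrangian method, as explained by Chudak, Roughgarden and Williamson [2004]. Guessing a few nodes of the optimum goes back to Arora and Karakostas.
- Li et al. separate the scales of a Steiner instance and sample small trees from a partition LP. They analyse early samples by paths to the root and later ones by local connections. We follow this plan. In our setting, however, nodes may be left out, so the nodes connected by a sample depend on all earlier samples, and a different analysis is needed. The leaders used in that analysis are related to the witness trees of Byrka et al. [2013].
- Gholami et al. absorb small prizes into a modified metric, as our shortcuts do.
- Walking between two Lagrangian solutions was used by Garg, and for $k$-median by Cohen-Addad et al. [2025].

Section 2 shows how prizes can pay for connections. Section 3 contains the rounding, which determines the ratio. In Section 4 the two tools are applied scale by scale to the Lagrangian problem. The last section restores the cardinality constraint.

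## 2 Networks and their Extensions

A *network* is a connected multigraph with a root, edge weights $w\ge0$ and node prizes $p\ge0$. A *solution* is a connected subgraph $S$ containing the root, and $\operatorname{val}(S):=p(S)-w(S)$.

A sequence of solutions is a *chain of height $b$* if any two consecutive members $X,X'$ satisfy

$$\min\{p(X),p(X')\}-w(X\cup X')\ge b .$$

The left side is at least the smaller of the two values minus the weight of the symmetric difference. A pair $(X,X+e)$ is a *move*. Every chain can be refined into moves without loss of height, by going from $X$ to $X\cup X'$ to $X'$ edge by edge. All chains below are constructed in polynomial time.

A *coarsening* of a network is obtained by identifying nodes (adding their prizes), raising prizes, and adding nodes and edges. The image of a subgraph has the same weight and at least the same prize.

**Definition 2.1** Let $r>0$. A *cell* is a connected subgraph $Z$ with a *rebate* $\rho(Z)\in[0,r]$. A family of cells is *funded* if the total rebate of each subfamily is at most the prize of the union of that subfamily. A *block* is a funded family with connected union. For any family $\mathcal B$ put

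$$\operatorname{res}(\mathcal B):=\sum_{Z\in\mathcal B}(w(Z)-\rho(Z))^+ .$$

An *$r$-extension* of a network adds new nodes of prize zero and new edges. Each new node has a representative among the old nodes, and old nodes represent themselves. Each new edge $e$ has a block $\mathcal B(e)$ of the old network which contains the representatives of its ends and satisfies $w(e)\ge\operatorname{res}(\mathcal B(e))+6r$.

Many new edges may count on the same prize. The next observation makes this harmless.

**Lemma 2.2** Let $P$ be a subgraph with $m$ components. Let $\mathcal A$ be a family of cells such that $P\cup\mathcal A$ is connected, but is no longer connected if any one cell is omitted. Then at most $2(m-1)$ cells meet $P$.

**Proof** Consider the intersection graph of the cells and the components of $P$. Choose a spanning tree of it that contains, for each cell meeting $P$, an edge to a component. No cell is a leaf, since it could then be omitted. Hence the degrees of the components sum to at most $2(m-1)$. ∎

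Let $S$ be a solution of an extension, with $c$ new edges, and let $P$ consist of its old nodes and edges. We construct the *lift* of $S$ as follows. Start from $P$ and the representatives of the new nodes of $S$. This graph has at most $c+1$ components. For each new edge in turn, add its block, and then omit cells of this block as long as the remaining cells and the components met by the block form a connected graph.

Call a retained cell *bad* if it meets the graph built before its block was added, and *good* otherwise. By Lemma 2.2 at most $2c$ cells are bad. Good cells avoid $P$, and good cells from different blocks are disjoint, so the good cells form a funded family. If $\mathcal A$ is the family of retained cells, the lift $P\cup\mathcal A$ is therefore a solution of the old network with

$$\operatorname{val}(P\cup\mathcal A)\ge p(P)-w(P)-\operatorname{res}(\mathcal A)-2cr\ge\operatorname{val}(S).\tag{2.1}$$

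**Lemma 2.3** Let $S$ be a solution of an $r$-extension.

(a) If $(S,S+e)$ is a move, then the two lifts are joined by a chain of height $\operatorname{val}(S)-w(e)-2r$.

(b) Suppose a second network and its $r$-extension coarsen the given ones, with new nodes and edges going to new nodes and edges. Suppose every new edge $e$ of the first extension satisfies $w(e)\ge\operatorname{res}(\mathcal B(e)\cup\mathcal B^*(e))+6r$, where $\mathcal B^*(e)$ is its block in the second. Then the image of the lift of $S$ and the lift of the image of $S$ are joined by a chain of height $\operatorname{val}(S)-2r$.

**Proof** Let $S'$ be $S+e$ in case (a) and the image of $S$ in case (b). Let $c$ be its number of new edges, and let $P\cup\mathcal A$ and $P'\cup\mathcal A'$ be the lifts of $S$ and $S'$.

In case (a) we first make the graph contain $P'$. If $e$ is old, add it. If $e$ is new and has an old end outside $P\cup\mathcal A$, add to $\mathcal A$, one at a time, the cells of a shortest sequence in $\mathcal B(e)$ leading to that end. Only the first of them meets the previous graph. Call it bad and the others good. In all cases $\mathcal A$ now has at most $2c$ bad cells.

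Order $\mathcal A'$ as $Z_1,Z_2,\dots$ so that each $Z_j$ meets $P_{j-1}$, where $P_j:=P'\cup Z_1\cup\dots\cup Z_j$. Each $P_j$ has at most $c+1$ components. In phase $j=0,1,\dots$ omit cells of $\mathcal A$ one at a time as long as $P_j\cup\mathcal A$ stays connected, and then add $Z_{j+1}$ if it exists. The process ends at $P'\cup\mathcal A'$.

In phase $0$ the prize covers $p(P)$ and the rebates of all good cells of $\mathcal A$. In phase $j\ge1$ it covers $p(P)$, the rebates of the good cells among $Z_1,\dots,Z_{j-1}$, and those of the good cells of $\mathcal A$ that avoid $P_{j-1}$. By Lemma 2.2 at most $2c$ cells of $\mathcal A$ meet $P_{j-1}$.

Thus in each step at most $6c+2$ rebates are uncovered, including that of the cell being added or omitted. The weights of the new edges pay for all residuals and for $6c$ rebates. The height is therefore at least $p(P)-w(S')-2r$. ∎

## 3 Rounding a Packing of Small Trees

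Throughout the paper $\alpha:=1.3332$.

Let $J$ be a rooted tree with nonnegative edge weights. Its nodes carry finitely many *labels* with prizes $q\ge0$, of total prize $q(J)$. Given a set $Y$ of *marked* labels, the *gain* of a forest in $J$ is the prize of its unmarked labels minus its weight. Let $g_J(Y)$ be the largest gain of a forest in which every component contains the root or a marked label. A *subpartition* is a family of disjoint nonempty sets of labels.

**Lemma 3.1** Let $Y_t$ start empty and grow in continuous time. Suppose that at every moment there is a random subpartition, whose law may depend on the entire past, such that each nonempty set is marked at a rate equal to its probability of being a member. Then for every $H>0$,

$$\int_0^H \mathbb E\,g_J(Y_t)\,dt\ \ge\ (1-e^{-H})\,q(J)-\alpha\, w(J).$$

**Proof** (a) *Preparation.* For an edge $e$, let $J_e$ consist of $e$ and everything below it, and put $\beta_e:=q(J_e)-w(J_e)$. Deleting a subtree with $\beta_e<0$ only strengthens the claim, so assume all $\beta_e\ge0$. By adding zero edges and suppressing nodes, assume also that the labels are the leaves, the root has one child, and every other inner node has two children.

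Define a number $d_e$ and a *leader* of $e$ from the bottom up. For a leaf edge, $d_e=w(e)$ and the leader is the leaf. Otherwise name the two child edges $A,B$ so that $d_A\le d_B$. The leader of $e$ is that of $A$, and

$$d_e:=w(e)+d,\qquad d:=\max\{d_A,\ d_B-\beta_A\}.$$

With $\delta:=d_B-d$ we have $\delta\ge0$ and $\min\{\beta_A,d_B\}\le d_A+\delta$.

(b) *Waiting leaves.* Extend each nonempty subpartition to a partition of all leaves: every maximal subtree $J_e$ without a covered leaf joins the class of the leader of its sibling edge. This is well defined, working from the bottom up. Extend the empty subpartition to a single class.

Attribute each marking of a set at random to a subpartition containing that set, in proportion to the current probabilities. Each class of each subpartition then *rings* at a rate equal to the probability of that subpartition. For the empty subpartition we add such a ring, which marks nothing.

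A leaf is *waiting* until a class containing it rings. Every leaf stops waiting at rate exactly $1$, and waiting leaves are unmarked. Put $u:=e^{-t}$. A leaf is waiting with probability $u$, and two leaves are both waiting with probability at least $u^2$. If $n_e(t)$ is the probability that all leaves of $J_e$ are waiting, then $n_e(t)/u$ is nonincreasing in $t$. Moreover:

(∗) *If $J_e$ has no mark and one of its leaves is not waiting, then none of its leaves is waiting, and neither is the leader of the sibling of $e$.*

Indeed, consider the subpartition responsible for the ring. If it covered a leaf of $J_e$, then every leaf of $J_e$ would share its class with a covered leaf of $J_e$, and the ring would have put a mark in $J_e$. So it covers none, and (∗) follows from the extension rule.

(c) *Two forests.* Under *rule I* an edge is *open* if its leader is waiting. Under *rule II* it is open if all leaves below it are waiting. Other edges are *closed*. At a node with child edges $A,B$ we make the following charges:

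- $d_A$, if $B$ is open and $A$ is closed;
- under rule II only, $\min\{\beta_A,d_B\}$, if $A$ is open and $B$ is closed.

Let $\Gamma_e$ be the prize of the waiting leaves in $J_e$, minus the weight of its open edges and the charges inside it. Regard marked leaves as *sources*, and consider forests with a source in every component. We claim:

1. If $e$ is open, some such forest in $J_e$ has gain at least $\Gamma_e$ when the top of $e$ is also a source.
2. If $e$ is closed, this holds without the extra source. If in addition $J_e$ has a mark, some such forest of gain at least $\Gamma_e-d_e$ joins the top of $e$ to a mark.

This is clear for leaf edges. If $e$ is open, take $e$ and the forests of $A$ and $B$. If $e$ is closed, there are three cases.

*Case 1: $B$ is open and $A$ is closed.* By (∗), $J_A$ has a mark. Join the common node to it, at the charge $d_A$.

*Case 2: $A$ is open and $B$ is closed (rule II).* By (∗), $J_B$ has a mark. Here $\Gamma_e=\Gamma_B+(\beta_A-d_B)^+$. Omitting $J_A$ gives gain $\Gamma_B$. Taking all of $J_A$ and joining it to a mark in $J_B$ gives $\Gamma_B+\beta_A-d_B\ge\Gamma_e-d$. The better of the two forests has gain at least $\Gamma_e$.

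*Case 3: both are closed.* The two forests together give $\Gamma_e$. If $J_A$ has a mark, the common node is joined to it at a loss of $d_A$. If only $J_B$ has a mark, then $\Gamma_A=0$ by (∗). We join the common node to a mark in $J_B$ and take all of $J_A$, at a loss of $d_B-\beta_A$.

In each case, if $J_e$ has a mark, adding $e$ reaches the top at a total loss of at most $d_e$. The claim follows.

(d) *Integration.* Let $a:=0.389$ and $c:=0.1666$, so that

$$1+2c=\alpha,\qquad \ln(1/a)+a<\alpha .$$

Put $N_e:=c^{-1}\int_{u<c}n_e(t)\,dt$. This number lies in $[0,1]$, equals $1$ for leaf edges, and does not increase towards the root.

For $u<c$ use rule II, and for $c\le u\le a$ use rule I. For $u>a$ draw $\theta$ uniformly from $[0,1]$, buy all edges with $N_e<\theta$, and use rule I in the subtrees hanging from them. In all three ranges $\mathbb E\,g_J(Y_t)$ is at least $u\,q(J)$ minus the expected payments for edges and charges. It suffices to bound the integral of these payments over all $t\ge0$ by $\alpha w(J)$.

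An edge $e$ is paid for with total coefficient

$$\xi_e=(1-N_e)\ln(1/a)+N_e(1-a)+(a-c)+cN_e .$$

Hence, with $z_e:=c(1+N_e)$,

$$\xi_e+z_e=(1-N_e)\bigl(\ln(1/a)+a\bigr)+N_e(1+2c)\le\alpha.\tag{3.1}$$

Consider the node at the bottom of an inner edge $e$, and write $N=N_e$. Under rule I it is charged with probability at most $u-u^2$. For $u\ge c$ this probability is also at most $u-n_e(t)\le(1-N)u$. Thus rule I charges $d_A$ with total coefficient at most

$$N\frac{(1-a)^2}{2}+\min\Bigl\{a-c-\frac{a^2-c^2}{2},\ (1-N)(a-c)\Bigr\}\le 0.1867N+\min\{0.1607,\ 0.2224(1-N)\}.$$

This is at most $c(1+N)$: use the first term of the minimum for $N\le0.29$ and the second otherwise. Rule II charges at most $c(N_B-N)d_A+c(N_A-N)(d_A+\delta)$. The total charge at the node is therefore at most

$$(z_A+z_B-z_e)\,d_A+c\,\delta\ \le\ z_Ad_A+z_Bd_B-z_e\,(d_e-w(e)),$$

where we used $d_B=d+\delta$, $d\ge d_A$ and $z_B\ge z_e\ge c$. Summing over the nodes, all charges amount to at most $\sum_e z_ew(e)$. Now (3.1) completes the proof. ∎

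We turn the lemma into an algorithm. Fix a constant $h$ and a scale $r$, and put

$$D:=50r,\qquad M:=92D .$$

Consider a node set of a network, called a *zone*, and a further node, its *hub*, joined to each node of the zone by an edge of weight $M$. A *label system* places labels $v$ with prizes $p_v$ at nodes of the zone, the total at a node being at most the prize of that node. Unless stated otherwise, the labels are the nodes of the zone themselves.

A *piece* $K$ is a tree with at most $h$ nodes, mapped into the network with its root at the hub. Its edges stand for paths, and it *claims* at most $h$ of the labels at its nodes. We write $p(K)$ for the prize it claims.

A vector $x\ge0$ on the pieces is a *packing* if the following holds for every set $B$ of at most $h$ labels: some random subpartition of $B$ contains each nonempty $X\subseteq B$ with probability equal to the total $x$-weight of the pieces that claim exactly $X$ within $B$. These are polynomially many linear conditions. They hold for any family of pieces with disjoint claims, and they imply that each label is claimed with total weight at most $1$. Put

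$$s(x):=\sum_K x_K,\qquad U(x):=\sum_K x_K\bigl(p(K)-\alpha w(K)-r\bigr).$$

The rounding uses the capped prizes $q_v:=\min\{p_v,M\}$ and runs for $R=2H/\eta$ rounds, where $H$ and $\eta$ are constants. Each round consists of independent *trials*. A trial draws one piece or nothing, and in each round $K$ is drawn $\eta x_K$ times in expectation. A drawn piece *survives* if it shares no label with another piece drawn in that round. A surviving piece $K$ buys a forest attaining $g_K(Y)$, where $Y$ is the set of its labels already marked, and marks its labels in that forest. Ties are broken by a fixed rule. At the end each unmarked label with $p_v>M$ is joined to the hub.

Let $F(\omega)$ be the connected graph bought under the outcome $\omega$. It can be built from the hub by additions of weight at most $hM$, each paid for by the prizes of newly reached labels. Its prize minus its weight is at least

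$$y(\omega):=\text{(total gain of the forests bought)}+\sum_v(p_v-q_v).$$

**Lemma 3.2** For suitable $H$ and $\eta$ depending only on $h$, we have $\mathbb E\,y\ge U(x)+r\,s(x)/2$.

**Proof** Fix a piece $J$, and let $Y_i$ be the set of its labels marked after $i$ rounds. In one round, two or more drawn pieces share labels with $J$ with probability at most $h^2\eta^2$. Modify the process on $J$ so that it marks nothing from the first such round onwards, and nothing after round $R$. Let the rounds take place at the times of a Poisson process of rate $1/\eta$.

Now each piece $K$ acts on $J$ at rate at most $x_K$, and marks a subset of its claim determined by the past. Take the random subpartition of the labels of $J$ given by the packing. For each member choose a piece with that trace, in proportion to $x$. Shrink the member to what this piece would mark, and discard it with the appropriate probability. This shows that Lemma 3.1 applies.

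By Chebyshev's inequality, $R$ rounds have occurred by time $H$ with probability at most $\eta/H$. The modification matters with probability at most $Rh^2\eta^2$. Hence

$$\eta\sum_{i<R}\mathbb E\,g_J(Y_i)\ge q(J)-\alpha w(J)-q(J)\bigl(e^{-H}+\eta+4H^2h^2\eta\bigr).$$

A drawn piece survives with probability at least $1-h\eta$, independently of earlier rounds, and $q(J)\le hM$. So for large $H$, and then small $\eta$, the draws of $J$ gain at least $x_J(q(J)-\alpha w(J)-r/2)$ in expectation. Sum over $J$, and use that each label is claimed with total weight at most $1$. ∎

All packings that we round for the final output have $s(x)=0$ or $s(x)\ge1$. A *good sample* of $x$ is an outcome $\omega$ of at most $2Rs(x)$ ordered trials such that, for every $j$, the expectation of $y$ given the first $j$ trials is at least $U(x)+rs(x)/4$. In particular $y(\omega)\ge U(x)$.

A good sample is found in polynomial time with exponentially small error probability. Use $\lceil s(x)\rceil$ trials per round and fix them one at a time. Each time choose the best outcome, estimating the conditional expectations within $r/(16R)$ by simulation.

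**Lemma 3.3** Let $\omega,\omega'$ be good samples of packings $x,x'$ for two label systems in one zone. Take the hub as root and count only prizes in the zone. Then $F(\omega)$ and $F(\omega')$ are joined by a chain of height $\min\{U(x),U(x')\}-Lr$, where $L$ depends only on $h$. The chain is found with high probability.

The proof is given in Appendix A. We take $L$ so large that also $Lr\ge hM$.

## 4 The Lagrangian Problem, Scale by Scale

Let $T^*$ be an optimum tree, of weight $C$. The case $C=0$ is trivial. Otherwise $C$ lies between some edge weight and $n$ times that weight, so after polynomially many guesses we may scale to $1/2\le C\le1$. Let $\varepsilon$ be a small constant. The notation $O(\cdot)$ hides absolute constants only, except in running times and counts of stages.

**Lemma 4.1** Let a tree of maximum degree $3$ have a measure on its edges, at most $1$ on each edge and $\mu$ in total. Any set of $b\ge1$ *cut nodes* can be enlarged by non-leaves so that cutting at these nodes leaves at most $6(b+\mu)$ subtrees. Each of them has measure at most $2$ and contains one or two cut nodes.

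**Proof** Root the tree at a cut node. Working upwards, make a node a cut node when the edges below it that are not yet cut off have measure at least $1$. This adds at most $\mu$ nodes. Then add all lowest common ancestors, which at most doubles the number. ∎

Give every node of $T^*$ a pendant zero edge, whose other end is called a *tip*. Split nodes by zero edges to reach maximum degree $3$. Call the result $\sigma_0$, and call its edges of weight more than $\varepsilon$ *long*.

By Lemma 4.1, some $O(1/\varepsilon)$ nodes other than tips, the *net nodes*, cut $\sigma_0$ into long edges and subtrees of weight at most $2\varepsilon$. We guess the net nodes, take one as the root, and delete from $G$ all nodes at distance more than $2\varepsilon$ from the net.

A *stage of scale $r$* transforms a network in three steps.

**Step 1 (shortcuts).** Consider all blocks obtained by mapping a tree with at most $h$ nodes into the network, replacing its edges by fixed shortest paths, and dividing the tree into subtrees as cells. The best rebates are found by linear programming. For each pair of nodes take a block of least residual containing both. Add an edge between them of weight $\operatorname{res}+6r$, rounded up to a multiple of $r$. This is an $r$-extension.

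**Step 2 (hubs).** A *seed* is a set $X$ of at most $h$ nodes, at mutual distances at most $D$, whose minimum spanning tree in the shortest-path metric has weight at most $\min\{13D,\ p(X)-2D\}$. The zones are the components of the hypergraph of seeds. Add a hub for each zone, with edges of weight $M$ to the nodes of the zone.

This is a $15D$-extension. To see this, take a maximal family of disjoint seeds in a zone. Every seed of the zone meets one of them. They can therefore be linked in a tree by paths of weight at most $2D$, and every node of the zone is within distance $D$ of them. Each of these seeds, with its spanning tree and the path to its parent, forms a cell whose rebate we set equal to its weight. These cells form a block of residual zero, in which we choose the representative of the hub. For a hub edge we add one path of weight at most $D$, with rebate zero. Finally, $M=2D+6\cdot15D$.

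**Step 3 (rounding).** In each zone compute a packing $x$ maximizing $U$, over the pieces whose edges are fixed shortest paths. If the maximum is $0$, take $x=0$. Otherwise $s(x)\ge1$, since every nonnegative vector of total weight at most $1$ is a packing. Compute a good sample $\omega$. Give the hub the prize $U(x)$, rounded down to a multiple of $r$. All nodes other than these hubs get prize zero. The *lift* of a solution adds $F(\omega)$ for each of these hubs that it contains.

In all three steps, lifting does not decrease the value and keeps every node of $G$ in the solution.

Let $m$ be the number of values $\lambda_j=(1+\varepsilon)^j\lambda_0$ in an interval $[\lambda_0,\,36\lambda_0/\varepsilon^2]$. Choose constants $\kappa$, $\nu$ (even) and $h$, in this order, each large compared with $m/\varepsilon$ and the previous ones. Let $\bar\tau_i:=2^{\nu i}\bar\tau_0$ for $0\le i\le I$, where

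$$\kappa\bar\tau_0\le\varepsilon/n,\qquad \kappa\bar\tau_I=\varepsilon^2/L,\qquad I=O(\log n).$$

A *guess* consists of two things:

- numbers $\tau_i\in\{2^{-j}\bar\tau_i:0\le j<\nu/2\}$ for $1\le i\le I$;
- a *skeleton*, that is, a tree of bounded size on copies of nodes of $G$, which includes the net nodes and has some edges declared long.

There are polynomially many guesses.

The *run* with multiplier $\lambda$ starts from $G$ with prize $\lambda$ on each node and performs stages of scales $r_i:=\kappa\tau_i$. It then forms a solution of the last network. This solution consists of the long edges of the skeleton, a shortest path for each other skeleton edge, and all hub edges of the last stage at skeleton nodes. The run lifts it back to $G$. Each stage has at most $n$ zones and all new numbers are rounded, so a run takes polynomial time.

To analyse a run, we let the optimum tree pass through the stages as well. A *pattern* is a tree $\sigma$ of maximum degree $3$. Some leaves are tips, and the other nodes are copies of nodes of $T^*$. A *weighting* gives each edge a length $\ell\ge0$ and each tip edge a prize $\pi\ge0$.

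A network *carries* the weighting with factor $\gamma\ge1$ if the tips can be placed at nodes so that two conditions hold. The ends of each edge $e$ are at distance at most $\ell(e)$, and each node has at least $\gamma$ times the total prize of the tips placed there.

For an edge set $A$, let $\Delta(A):=\alpha\ell(A)-\pi(A)$, and let $\operatorname{comp}(A)$ be its number of components. Put

$$f(\tau):=\min_A\{\alpha\ell(A)+\pi(\sigma\setminus A)+\tau\operatorname{comp}(A)\},$$

$$\Phi(\tau):=\alpha\ell(\sigma)-f(\tau)=\max_A\{\Delta(\sigma\setminus A)-\tau\operatorname{comp}(A)\}.$$

**Lemma 4.2** Let $\sigma$ be a pattern with $t$ edges and $m$ weightings, containing the net nodes and long edges. Let $r=\kappa\tau$, where $\tau<\varepsilon$ and $\alpha\ell(e)\le\tau$ on tip edges. For each weighting let $A$ attain $f(\tau)$. Then there is a pattern $\sigma'$ with $t'$ edges and $m$ corresponding weightings, keeping the net nodes and long edges, such that:

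(i) $t'=O\bigl(1/\varepsilon+t/h+\sum(\operatorname{comp}(A)+f(\tau)/(\kappa r))\bigr)$, the sum being over the weightings.

(ii) In each weighting, $\Delta(\sigma)$, every value of $\Phi$, and the total length of each subtree between net nodes increase by at most $O(rt')$. Tip edges have length $M$.

(iii) If a network carries a weighting with factor $\gamma$, then after a stage of scale $r$ it carries the corresponding weighting with factor $\gamma$. Each tip of positive prize is placed at the hub of the zone containing its neighbour.

**Proof** For each weighting let $\mu(e):=\alpha\ell(e)$ on $A$ and $\mu(e):=\pi(e)$ elsewhere, so that $\mu(\sigma)\le f(\tau)$. The optimality of $A$ has two consequences.

- (F1) A subtree $Z\subseteq A$ sharing at most two nodes with the rest of $A$ has $\Delta(Z)\le\tau$.
- (F2) A subtree $Z$ with no edge in $A$ has $\Delta(Z)\ge-\tau$, and $\Delta(Z)\ge0$ if it touches $A$.

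In particular $\mu(e)\le2\tau$ for every edge.

Take as cut nodes the net nodes and one non-tip in each component of each $A$. Apply Lemma 4.1 with the edge measure $4/h+\sum\mu(e)/(\kappa r)$. The number of resulting *parts* obeys the bound in (i). Each part has at most $h/2$ edges, and $\mu$-measure at most $2\kappa r$ in each weighting.

Leave the long edges unchanged. Let $Q$ be any other part, with cut nodes $u,v$, where possibly $u=v$, and fix a weighting. Every component of $A\cap Q$ contains $u$ or $v$. Call these components $\Pi_u$ and $\Pi_v$. Either may be empty, and if they coincide we take $\Pi_v$ empty.

If $Q$ has no edge in $A$, let $\Omega:=Q$. Otherwise let $\Omega$ be the component of $Q\setminus A$ containing edges of the path from $u$ to $v$, or empty if there is none. By (F2), all other components of $Q\setminus A$ have $\Delta\ge0$.

Replace $Q$ by a path $u,u',v',v$ with tips at $u'$ and $v'$. Here $u',v'$ are copies of $u,v$, and if $u=v$ the last node is a fresh copy too. The outer edges have length $0$, and $u'v'$ has length $\Delta(\Omega)^+/\alpha+3D$. The tip edge belonging to $\Pi\in\{\Pi_u,\Pi_v\}$ has length $M$ and prize $(-\Delta(\Pi)-2M)^+$. This defines $\sigma'$ and proves (i).

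By (F1) and (F2), the $\Delta$-value of each new tip edge or middle edge differs by $O(r)$ from that of its $\Pi$ or $\Omega$. Given an edge set of $\sigma'$, replace each of its tip edges by $\Pi$ and each of its middle edges by $\Pi_u\cup\Omega\cup\Pi_v$, and drop its outer edges. The number of components does not rise, and the $\Delta$-value of the complement falls by at most $O(rt')$. This proves (ii) for $\Phi$. The other assertions of (ii) are immediate.

For (iii), use Lemma 4.1 with the measure $2\mu/r$ to divide each $\Pi$ and each $\Omega$ into at most $36\kappa$ cells of $\mu$-measure at most $r$. For $\Pi$, start from the cut nodes it already contains. Give a cell $Z$ the rebate $\min\{\pi(Z),r\}$. The images of these families are among the blocks of Step 1.

By (F1), each $\Pi$ has residual at most $36r$, so after Step 1 its nodes are at mutual distances at most $D$. By (F2), $\Omega$ has residual at most $(\Delta(\Omega)+36r)/\alpha$. Hence the distance from $u$ to $v$ is at most the length of $u'v'$.

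Suppose the new tip of $\Pi$ has positive prize. If $\ell(\Pi)\le13D$, the nodes of $\Pi$ form a seed. Otherwise any two adjacent cells lie in a connected union of cells of length $\ell\in[12D,13D]$. By (F1) its prize is at least $\alpha\ell-36r\ge\ell+2D$, so its nodes form a seed. In both cases $\Pi$ lies in one zone.

Together with a hub edge, $\Pi$ is a piece. Let each node lying in these pieces be claimed by exactly one of them. The resulting packing shows that the hub receives at least

$$\sum_\Pi\bigl(\gamma\pi(\Pi)-\alpha\ell(\Pi)-\alpha M-2r\bigr)\ge\gamma\sum_\Pi\bigl(-\Delta(\Pi)-2M\bigr),$$

where the sums are over these $\Pi$ in its zone. ∎

**Theorem 4.3** There is a number $B=\alpha C+O(\varepsilon)$ such that every interval $[\lambda_0,\,36\lambda_0/\varepsilon^2]$ has a guess with the following properties.

(a) For every $\lambda$ in the interval, all solutions formed in the run have value at least $\lambda(k+1)-B$.

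(b) Let $\lambda\le\lambda'$ lie in the interval and in one range $[\lambda_j,(1+\varepsilon)\lambda_j]$. In any common coarsening of the last networks of the two runs that fixes $G$, the solutions formed there are joined by a chain of height $\lambda(k+1)-B$.

**Proof** Give $\sigma_0$ one weighting for each $\lambda_j$, with the weights of $T^*$ as lengths and prize $\lambda_j$ on every tip edge. Put $\tau_0:=\bar\tau_0$ and $r_0:=\kappa\tau_0$. Obtain $\sigma_i$ from $\sigma_{i-1}$ by Lemma 4.2 with $\tau=\tau_i$. The condition on tip edges holds because $\tau_i\ge2^{\nu/2}\tau_{i-1}$.

Let $t_i$ be the number of edges of $\sigma_i$, and put $e_i:=r_it_i$ and $\mathcal E:=\sum_i e_i$. Let $\Phi_i$ be the sum of the functions $\Phi$ over the weightings of $\sigma_i$.

If $A$ attains $f(\tau)$, then $\tau\operatorname{comp}(A)\le2(\Phi(\tau/2)-\Phi(\tau))$. Among the $\nu/2$ candidates we can therefore choose $\tau_i$ so that

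$$\sum\tau_i\operatorname{comp}(A)\le\frac4\nu\bigl(\Phi_{i-1}(\bar\tau_{i-1})-\Phi_{i-1}(\bar\tau_i)\bigr).$$

Taking the tip edges for $A$ shows that $f(\tau_{i-1})=O(e_{i-1})$ in $\sigma_{i-1}$. So Lemma 4.2 (i) gives

$$e_i=O\Bigl(\frac{r_i}\varepsilon+\Bigl(\frac{4^\nu}h+\frac m\kappa\Bigr)e_{i-1}+\frac\kappa\nu\bigl(\Phi_{i-1}(\bar\tau_{i-1})-\Phi_{i-1}(\bar\tau_i)\bigr)+\frac1\kappa\bigl(\Phi_{i-1}(\tau_{i-1})-\Phi_{i-1}(\tau_i)\bigr)\Bigr).$$

We have $\Phi_i\le\Phi_{i-1}+O(me_i)$, $\Phi_0\le\alpha m$ and $\Phi_I(\tau)\ge-m\tau$. Hence both sequences of differences telescope to $O(m(1+\mathcal E))$, and

$$\mathcal E=O\Bigl(\varepsilon+\Bigl(\frac{4^\nu}h+\frac m\kappa+\frac{m\kappa}\nu\Bigr)(1+\mathcal E)\Bigr).$$

By the choice of the constants, $\mathcal E=O(\varepsilon)$. In particular $t_I\le\mathcal E/r_I$ is bounded. We take $\sigma_I$ without its tips as the skeleton.

Let $\lambda=\gamma\lambda_j$ with $1\le\gamma\le1+\varepsilon$. By Lemma 4.2 (iii), the last network carries the $j$-th weighting of $\sigma_I$ with factor $\gamma$. The solution formed there has prize at least $\gamma\pi(\sigma_I)$ and weight at most $\ell(\sigma_I)+O(e_I)$. By (ii), its value is at least

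$$-\gamma\Delta(\sigma_I)-O(\varepsilon)\ge\lambda(k+1)-\alpha C-O(\varepsilon).$$

This proves (a).

For (b), add the hub edges of the second solution to the first, exchange the paths one at a time, and then remove the hub edges of the first. By (ii), each exchanged path has weight $O(\varepsilon)$. The same bounds on prize and weight therefore hold throughout, up to $O(\varepsilon)$. ∎

## 5 Meeting the Cardinality Constraint

Call a solution in $G$ *large* if it has at least $k+1$ nodes, and *small* otherwise. A large solution contains a $k$-cardinality tree of no greater weight.

**Lemma 5.1** Consider two runs as in Theorem 4.3 (b), with $\lambda'-\lambda\le\varepsilon/n$. If one output is small and the other large, then with high probability we can find a large solution of weight at most $B+O(\varepsilon)$.

**Proof** We build a *merged* sequence of networks, each of which coarsens the corresponding networks of both runs. It starts from $G$ with prizes $\lambda'$.

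In Step 1, add the shortcuts of both runs, with the images of their blocks.

In Step 2, the images of the seeds of both runs are again seeds. Their components are the merged zones. Identify all hubs belonging to one merged zone, keep their edges, and construct blocks for these edges as before.

In Step 3, each run contributes a label system to a merged zone, namely the nodes of its own zones inside it. The union of its packings is a packing for this system, and the concatenation of its good samples is a good sample. For each run, add up the prizes of its hubs in the merged zone. Give the merged hub the larger sum, and use the graph $F$ of the corresponding run for lifting.

Every step of scale $r$ now has two properties.

1. The merged lifts of the two solutions in a move of height $b$ are joined by a chain of height $b-Lr$.
2. If $S$ is a solution of one run, then the image of its lift and the merged lift of its image are joined by a chain of height $\operatorname{val}(S)-Lr$.

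For Steps 1 and 2 this is Lemma 2.3. Its hypothesis holds because shortcuts keep their blocks, while the two blocks of a hub edge have total residual at most $2D$.

For Step 3, property 1 holds because each $F$ is built by self-paying additions of weight at most $hM$. For property 2, first add in the same way all missing graphs $F$ of the given run at the merged hubs of $S$. Then treat the merged hubs that use the other run one at a time, by Lemma 3.3. Zones are disjoint, and each completed exchange leaves at least the prize that $S$ counted at that hub. The losses therefore do not accumulate.

Call a solution of any merged network large or small according to the result of lifting it to $G$ through the merged sequence. List the images of the solutions of the first run from $G$ up to the last network, followed by those of the second run from the last network down to $G$. The two ends of this list differ in type, so some two neighbours do.

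Apply property 2 to these neighbours, or Theorem 4.3 (b) if both lie in the last network. We obtain a chain in one merged network whose ends differ in type. After refinement it contains a move whose two solutions differ in type. By property 1 we obtain such a move in the preceding network, and so on down to $G$.

The total loss of height is $O(L\sum_i r_i)=O(\varepsilon)$. In $G$, the larger solution $X$ of the move has exactly $k+1$ nodes, and

$$\lambda'(k+1)-w(X)\ge\lambda(k+1)-B-O(\varepsilon).$$

Since $(\lambda'-\lambda)(k+1)\le\varepsilon$, the claim follows. ∎

**Theorem 5.2** For nonnegative rational edge weights, there is a randomized polynomial-time algorithm for $k$-CARD TREE which, with high probability, returns a $k$-cardinality tree of weight at most $4/3$ times the optimum.

**Proof** Let $\Lambda_j:=(\varepsilon/n)(6/\varepsilon)^j$. Consider the intervals $[\Lambda_j,\Lambda_{j+2}]$, from $j=0$ up to the first $j$ with $\Lambda_j\ge3$. In each interval take the guess of Theorem 4.3. Perform the runs on a grid of mesh at most $\varepsilon/n$ that contains the end points, $\Lambda_{j+1}$, and the $m$ values $(1+\varepsilon)^i\Lambda_j$. We may assume $B\le2$.

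If the outputs in some interval are of both types, Lemma 5.1 applies. If the output at $\Lambda_0$ is large, its weight is at most $B+\varepsilon$. For $\lambda\ge3$ every output is large, by Theorem 4.3 (a).

In the remaining case, some interval gives only small outputs and the next only large ones. We then have a small solution $X$ for $\lambda=\Lambda_{j+2}$ and a large solution $X'$ for $\Lambda_{j+1}=\varepsilon\lambda/6$. Let them have $k+1-d$ and $k+1+d'$ nodes. Then

$$w(X)\le B-\lambda d,\qquad w(X')\le B+\varepsilon\lambda d'/6 .$$

If $\lambda d'\le6$, then $X'$ has weight at most $B+\varepsilon$.

Otherwise $w(X')\le\lambda d'/2$. A closed walk around a spanning tree of $X'$ has weight at most $\lambda d'$ and visits at least $d+d'$ nodes outside $X$. By averaging, some stretch of this walk contains $d$ of these nodes and has weight at most $\lambda d$. Since $X$ contains the net nodes, a path of weight at most $2\varepsilon$ joins the stretch to $X$. The result is large and has weight at most $B+2\varepsilon$.

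The algorithm carries out these constructions for all guesses and pairs of guesses, abandons any that exceeds its polynomial time bound, and keeps the lightest large solution. With high probability its weight is at most $\alpha C+O(\varepsilon)$. Since $\alpha<4/3$ and $C\ge1/2$, this is at most $\frac43C$ for a sufficiently small constant $\varepsilon$. ∎

## Appendix A - Passing from one Rounding to Another

We prove Lemma 3.3.

**Reduction to similar label systems.** Either system can be transformed into the system consisting of the nodes of the zone by three kinds of operation: adding a label, raising a prize, and merging two labels at the same node.

The first two operations keep the packing. For a merger, take two copies of the packing. In each copy, one of the two labels plays the role of the merged label and the other is no longer claimed. Combine the copies in proportion to the two prizes. The result is a packing with the same $s$ and the same $U$.

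Compute good samples for all intermediate packings. It now suffices to treat two systems that differ in at most three labels.

We run the rounding on the union of these two systems. For either system, the prize of $F$ in the zone minus its weight is at least the total gain plus $\sum(p_v-q_v)-3M$, where the sum is over that system. The two given graphs change by at most three hub edges. These errors are absorbed in $Lr$.

**Stability.** Changing one trial changes at most $2h+2$ surviving pieces in its round. In each later round a label belongs to at most one surviving piece, and the purchase of a piece depends only on its own labels. So the number of affected labels grows by a factor of at most $h+1$ per round. Hence the change in the gain, and the weight of the changed part of $F$, are at most $L_0r$, where $L_0$ depends only on $h$.

Freedman [1975] proved that a martingale with increments bounded by $c$ in absolute value, and total conditional variance at most $v$, falls by $t$ or more with probability at most $\exp(-t^2/(2v+2ct))$. When we reveal a trial that is nonempty with probability $\pi$, the conditional expectation of the gain has variance at most $(L_0r)^2\pi$. Thus, if these probabilities sum to at most $2Hs$, then for every $b>0$

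$$\Pr\bigl[\text{gain}<\mathbb E\,\text{gain}-r(s/8+b)\bigr]\le e^{-c_0(s+b)},\tag{A.1}$$

where $c_0>0$ depends only on $h$. We let $b$ be a large constant.

**From a good sample to a fresh one.** Replace the trials of $\omega$ by fresh ones, from the last to the first. At every moment the expectation of $y$ is at least $U(x)+rs(x)/4$. There are at most $2Rs(x)$ steps. By (A.1), with probability at least $0.9$ all outcomes along the way have $y\ge U(x)-br$. By stability, the corresponding graphs form a chain of the required height. Do the same for $\omega'$.

**Between two fresh samples.** Let there be $m$ trials in the two samples together, and give each an independent uniform number in $[0,1]$. At $\theta=j/m$, use the trials of $x$ with number above $\theta$ and the trials of $x'$ with number at most $\theta$.

This is the rounding of the packing $(1-\theta)x+\theta x'$, whose total weight $s_j$ is at least $\min\{j,m-j\}/(2R)$. Apply the bound on the gain of each piece from the proof of Lemma 3.2, and then (A.1). The value of $F$ is at least

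$$\min\{U(x),U(x')\}+\tfrac38\,rs_j-br-3M,$$

except with probability at most $e^{-c_0(s_j+b)}$.

The number of trials switched between $j$ and $j+1$ is binomial with mean $1$. Put $\bar s_j:=\min\{s_j,s_{j+1}\}$. This number exceeds $(\bar s_j/8+b)/L_0$ with probability exponentially small in $\bar s_j+b$. If it does not, the two consecutive graphs differ by weight at most $r(\bar s_j/8+b)$, and the step has the required height.

Since $\bar s_j\ge\min\{j,m-j-1\}/(2R)$, the failure probabilities are bounded by geometric series, whose sum is below $0.1$ for large $b$. The three chains together therefore have the required height with probability at least $0.7$. The height can be checked, so repetition makes the failure probability exponentially small. ∎
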